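# Distinguishing between tails with the plot of a Lorenz-monotone index

Claude

*Autonomous unpublished manuscript*

## Abstract

The CV-plot shows the coefficient of variation of the excess over a threshold against the quantile level of the threshold. This article studies the same plot for any index of relative dispersion that is strictly monotone in the Lorenz order and continuous in a Wasserstein metric of order $p$. Examples are the standardized moments of any order $r>0$, $r\ne1$, and the Gini, Theil and Pietra indices. For a non-negative variable with finite mean and no atom at its upper endpoint, the plot converges to its generalized Pareto value of shape $\xi<1/p$ if and only if the distribution is in the corresponding domain of attraction.

For convex indices, two further theorems are proved. They assume no domain of attraction, only that a reference plot stays between two generalized Pareto values. First, a lower plot implies a lighter tail, up to a change of scale. This gives exponential bounds, and polynomial bounds with sharp exponents. Second, such a plot determines the distribution of the excesses up to scale, and among such plots the inverse map is Lipschitz. Consequences for the empirical plot of a continuous distribution are also given.

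## 1. Introduction

By the theorem of Balkema and de Haan (1974) and Pickands (1975), a distribution is in a max-domain of attraction exactly when its rescaled excesses over high thresholds approach a generalized Pareto distribution (GPD). The condition concerns the whole distribution of the excess. In practice, one number is computed at each threshold, and the tail is judged from the graph of these numbers. Belzile and Davison (2026) review many procedures of this kind.

Castillo, Daoudi and Lockhart (2011) proposed the graph of the residual coefficient of variation, the CV-plot, to separate polynomial from exponential tails. At one threshold the CV can equal its exponential value for a polynomial tail, as happens for the absolute value of a Student $t_4$ variable. This cannot happen at all thresholds together. However, the plot needs two moments, and its Gaussian theory needs four.

The main objective of this paper is to determine what one number per threshold says about a tail. Many tests of exponentiality use other indices of relative dispersion. Lee, Locke and Spurrier (1980) use $E(X^r)/E(X)^r$, Gail and Gastwirth (1978) use the Gini index, and Mimoto and Zitikis (2008) use the Atkinson index. We show that each of these indices gives a plot that characterizes domains of attraction. When it stays away from the extreme values of the index, the plot also orders tails and determines the distribution. The reason is that all these indices respect the Lorenz order.

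The earlier results that we know concern particular indices. For the CV, the link between convergence and domains of attraction goes back to de Haan (1970) and Balkema and de Haan (1974). Characterizations by the residual CV are given by Gupta and Kirmani (2000). Geluk (1996) characterizes the Gumbel domain by conditional moments, and Nair and Vineshkumar (2010) give characterizations by L-moments of the residual life. Mason (1982) and Ghosh and Resnick (2011) prove converse theorems for the Hill estimator and the mean excess plot.

The residual CV and the residual Gini index satisfy first-order differential identities that can be integrated. For a general index, and already for the moment of order $1/2$, the equation is nonlinear and involves all higher thresholds at once. We treat it with a maximum principle. The starting point, that ordered mean residual lives give ordered Lorenz curves, is known from Kochar and Wiens (1987). We also adapt the extremal argument used for the linear equation of Choquet and Deny (1960), and the method of barriers and decay of oscillation for nonlocal equations, as in Silvestre (2006).

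In Section 2 the indices are defined. In Section 3 it is shown that, for $\xi<1/p$, convergence of the plot of an index of order $p$ is equivalent to the domain of attraction condition (Theorem 4).

Section 4 contains the main results, which concern convex indices and a reference plot lying between two GPD values. They are a comparison theorem for tails (Theorem 8) and a Lipschitz inversion theorem (Theorem 10). Neither plot needs to be flat or convergent.

In Section 5 the empirical plot is studied. It yields a test of exponentiality that uses all thresholds and controls its level at every sample size.

## 2. The residual index of dispersion

Let $\mathcal F$ be the class of distributions on $[0,\infty)$ with finite mean and no atom at the upper endpoint. Let $X$ have distribution $F\in\mathcal F$, write $\bar F=1-F$, and put
$$Q(s)=\inf\{x:F(x)\ge 1-e^{-s}\},\qquad s>0 .$$
Then $X$ is distributed as $Q(Z)$, where $Z$ is standard exponential. The mean excess and the normalized excess at level $s$ are
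$$m(s)=E[Q(s+Z)-Q(s)],\qquad Y_s=\frac{Q(s+Z)-Q(s)}{m(s)} .$$
For continuous $F$, the variable $Y_s$ is the excess $(X-t\mid X>t)$ over $t=Q(s)$, divided by its mean.

The function $m$ is positive and left-continuous. Since $e^{-s}m(s)=E(X-Q(s))_+$ is non-increasing,
$$m(s+u)\le e^{u}m(s),\qquad u\ge0. \tag{1}$$

A *profile* is a function $w$ on $(0,\infty)$ such that $e^{-u}w(u)$ is non-increasing, takes values in $[0,1]$ and tends to $0$. Profiles that agree almost everywhere are identified. Convex combinations, maxima and minima of two profiles are profiles.

If $Y=q(Z)\ge0$ has mean one and $q$ is non-decreasing, the profile of $Y$ is
$$w(u)=e^uE(Y-q(u))_+ .$$
The profile of $Y_s$ is therefore
$$w_s(u)=m(s+u)/m(s).$$

Fix $p\ge1$. Let $\mathcal P_p$ be the set of profiles with $E(Y^p)<\infty$, equipped with the Wasserstein metric $d_p(w,\tilde w)=(E|q(Z)-\tilde q(Z)|^p)^{1/p}$. Let $\mathcal K(K,\beta)$ be the set of profiles with $w(u)\le Ke^{\beta u}$.

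**Proposition 1.** *(a) Profiles correspond one to one to distributions on $[0,\infty)$ with mean one. The function $q$ and the Lorenz curve $\Lambda$ are given by*
$$q(u)=1+\int_0^uw-w(u),\qquad 1-\Lambda(1-e^{-u})=e^{-u}\Big(1+\int_0^uw\Big). \tag{2}$$

*(b) If $\beta<1/p$, then $\mathcal K(K,\beta)$ is a compact subset of $\mathcal P_p$. On this set, convergence in $d_p$ is equivalent to convergence almost everywhere, and to convergence at every continuity point of the limit.*

**Proof.** The function $q(u)+w(u)=e^u\int_u^\infty q(r)e^{-r}dr$ is absolutely continuous, equals $1$ at $0$ and has derivative $w$. This gives both formulas in (2).

Conversely, let $w$ be a profile, put $v(u)=e^{-u}w(u)$ and define $q$ by (2). Then $q(0+)=1-v(0+)\ge0$ and $dq=-e^u\,dv\ge0$. Hence $Eq(Z)=q(0+)+\int e^{-u}dq=1$, and $E(q(Z)-q(u))_+=v(u)$ almost everywhere.

For (b), Helly's theorem shows that every sequence in $\mathcal K(K,\beta)$ has a subsequence converging to a member of this set at all its continuity points. By (2), $q(u)\le1+Kue^{\max(\beta,0)u}$. Dominated convergence then gives convergence in $d_p$. The equivalences follow from the uniqueness of limits. ∎

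By (2), the GPD with mean one and shape $\xi<1$ has
$$g_\xi(u)=e^{\xi u},\qquad q_\xi(u)=(1-\xi)\,\frac{e^{\xi u}-1}{\xi}$$
as its profile and its function $q$. The exponential distribution has $g_0=1$ and $q_0(u)=u$.

Write $w\preceq z$ if $\int_0^uw\le\int_0^uz$ for all $u>0$, and $w\prec z$ if the inequality is strict for all $u>0$. By (2), $\preceq$ is the Lorenz order, and $\prec$ means that the Lorenz curves are strictly ordered throughout $(0,1)$.

An *index of order $p$* is a map $I$ from profiles to $[0,\infty]$ that vanishes at $w=0$ (the constant variable) and has the following properties.

- **(I1)** If $w\preceq z$, then $I(w)\le I(z)$.
- **(I2)** $I$ is finite and continuous on $\mathcal P_p$.
- **(I3)** If $w,z\in\mathcal P_p$ and $w\prec z$, then $I(w)<I(z)$.

The index is *convex* if it is a convex function on $\mathcal P_p$. By (2), this is convexity in the quantile function.

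**Example 2.** Let $\phi$ be continuous and strictly convex on $[0,\infty)$, with $|\phi(x)|\le C(1+x^p)$. Then $I=E\phi(Y)-\phi(1)$ is a convex index of order $p$. Indeed, for equal means the Lorenz order is the convex order, and a strictly convex function with finite expectations separates distinct distributions in that order (Shaked and Shanthikumar, 2007, Section 3.A). Particular cases are:

- $\phi(x)=x^2$, the squared CV, with $p=2$;
- $\phi(x)=x^r$, $r>1$, with $p=r$;
- $\phi(x)=-x^r$, $0<r<1$, equivalent to the Atkinson index, with $p=1$;
- $\phi(x)=x\log x$, the Theil index, with any $p>1$.

The Gini index $2\int_0^1(v-\Lambda(v))dv$, the Pietra index $\max_v(v-\Lambda(v))$ and $v_0-\Lambda(v_0)$, for any $v_0\in(0,1)$, are convex indices of order $1$.

Denote the GPD values of the index by
$$\iota(\xi)=I(g_\xi),\qquad \xi<1/p .$$
By Proposition 1, (I2) and (I3), the function $\iota$ is continuous and strictly increasing, and it tends to $0$ as $\xi\to-\infty$. Its range is $(0,\infty)$ for $\phi(x)=x^r$, $r>1$. It is $(0,1)$ for $\phi(x)=-x^r$, $r<1$, and for the Gini and Pietra indices.

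## 3. Index-plot

Let $I$ be an index of order $p$, not necessarily convex. The *index-plot* of $F\in\mathcal F$ is the function
$$s\mapsto I_F(s)=I(w_s).$$
The first result shows that bounds on the plot control the growth of the mean excess.

**Proposition 3.** *Let $s_0>0$ and $\alpha'<\alpha\le\beta<\beta'<1/p$. There is a constant $K$, depending only on $I$ and these exponents, with the following properties.*

*(a) If $I_F\le\iota(\beta)$ on $[s_0,\infty)$, then $w_s(u)\le Ke^{\beta'u}$ for all $s\ge s_0$ and $u\ge0$.*

*(b) If also $I_F\ge\iota(\alpha)$ on $[s_0,\infty)$, then $w_s(u)\ge K^{-1}e^{\alpha'u}$ for the same $s$ and $u$.*

**Proof.** (a) By continuity, there is $L$ such that the profile
$$z(u)=e^{\beta'u}1_{(u\le L)} \tag{3}$$
has $I(z)>\iota(\beta)$. By (I1), $w_s\ge z$ is impossible for $s\ge s_0$. This is the only consequence of the hypothesis that we use.

Put $v(s)=e^{-\beta's}m(s)$. For every $s\ge s_0$ there is then $r\in(0,L]$ with $v(s+r)<v(s)$. Given $t\ge s$, let
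$$t^*=\sup\{r\in[s,t]:v(r)\le v(s)\}.$$
Left continuity gives $v(t^*)\le v(s)$. The property just shown, applied at $t^*$, forces $t-t^*<L$. By (1), $v(t)\le e^{(1-\beta')L}v(s)$, which is (a).

(b) Let $K$ be the constant from (a). There is $L'$ such that no $w\in\mathcal K(K,\beta')$ with $I(w)\ge\iota(\alpha)$ satisfies $w\le g_{\alpha'}$ on $(0,L']$. Otherwise, compactness would give a profile $w\le g_{\alpha'}$ with $I(w)\ge\iota(\alpha)>\iota(\alpha')$, contrary to (I1).

Now put $v(s)=e^{-\alpha's}m(s)$. For every $s\ge s_0$ there is $r\in(0,L']$ with $v(s+r)>v(s)$. As before,
$$t^*=\sup\{r\in[s,t+L']:v(r)\ge v(s)\}$$
satisfies $v(t^*)\ge v(s)$ and $t^*>t$. By (1), $v(t)\ge e^{-(1-\alpha')L'}v(s)$. Enlarging $K$ completes the proof. ∎

Let $D(\xi)$ be the max-domain of attraction with extreme value index $\xi$. By Theorem 1.1.6 of de Haan and Ferreira (2006), $F\in D(\xi)$ if and only if there is a positive function $a$ such that
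$$\lim_{s\to\infty}\frac{Q(s+u)-Q(s)}{a(s)}=\frac{e^{\xi u}-1}{\xi}\qquad\text{for all real }u. \tag{4}$$

**Theorem 4.** *Let $I$ be an index of order $p$, $F\in\mathcal F$ and $\xi<1/p$. The following are equivalent:*

*(i) $I_F(s)\to\iota(\xi)$ as $s\to\infty$;*

*(ii) $d_p(w_s,g_\xi)\to0$ as $s\to\infty$;*

*(iii) $F\in D(\xi)$.*

*Moreover, $I_F=\iota(\xi)$ on $[s_0,\infty)$ if and only if $Y_{s_0}$ is GPD with shape $\xi$.*

**Proof.** Assume (i), and let $\Omega$ be the set of limit points of $w_s$ as $s\to\infty$. By Propositions 1 and 3, the profiles $w_s$ eventually lie in a compact set. Hence $\Omega$ is non-empty and compact, and $I=\iota(\xi)$ on $\Omega$. For every small $\varepsilon>0$, Proposition 3 also gives $K_\varepsilon$ such that
$$K_\varepsilon^{-1}e^{(\xi-\varepsilon)u}\le w(u)\le K_\varepsilon e^{(\xi+\varepsilon)u},\qquad w\in\Omega. \tag{5}$$
Since $w_{s+x}=w_s(x+\cdot)/w_s(x)$, the shifted profile
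$$S_xw=w(x+\cdot)/w(x)$$
belongs to $\Omega$ whenever $w\in\Omega$ and $x>0$ is a continuity point of $w$.

We first exclude jumps. Let $w\in\Omega$ and $x\ge0$, with the convention $w(0-)=1$. Since $\Omega$ is closed, it contains both $w(x+\cdot)/w(x-)$ and $w(x+\cdot)/w(x+)$. These profiles are positive and proportional, and they have the same index. By (I3), they are equal. Thus every $w\in\Omega$ is continuous on $[0,\infty)$, with $w(0)=1$.

Fix $\delta>0$. The map $w\mapsto w(\delta)$ is continuous on $\Omega$, so it attains its maximum $M$ at some $w$. Since $S_xw\in\Omega$,
$$w(x+\delta)\le Mw(x),\qquad x\ge0 .$$
The set $T$ where equality holds is closed and contains $0$.

Let $x\in T$. Then $S_{x+\delta}w\le S_xw$, and these profiles have the same index. By (I3), their integrals over $[0,u]$ agree for some $u>0$. Being continuous and ordered, the profiles coincide on $[0,u]$. This means that $[x,x+u]\subset T$. It follows that $T=[0,\infty)$.

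Therefore $w(j\delta)=M^j$ for all $j$, and (5) gives $M=e^{\xi\delta}$. The same argument, with the inequalities reversed, shows that the minimum of $w(\delta)$ on $\Omega$ is $e^{\xi\delta}$. Hence $\Omega=\{g_\xi\}$, which proves (ii). That (ii) implies (i) is (I2).

If $I_F=\iota(\xi)$ on $[s_0,\infty)$, apply the same argument to the closure of $\{w_s:s\ge s_0\}$. It gives $w_{s_0}=g_\xi$. Conversely, $w_{s_0}=g_\xi$ implies $w_s=g_\xi$ for all $s\ge s_0$.

Now assume (ii), and put $q_s(u)=(Q(s+u)-Q(s))/m(s)$. For each $u>0$, convergence in $d_p$ gives $q_s(u)\to q_\xi(u)$, and hence $w_s(u)\to e^{\xi u}$. This is (4) for $u>0$, with $a=(1-\xi)m$. Negative arguments follow from
$$\frac{Q(s-u)-Q(s)}{m(s)}=-\frac{q_{s-u}(u)}{w_{s-u}(u)} .$$

Finally, assume (4). Then $a(s+1)/a(s)\to e^\xi$. Take $\beta$ with $\max(\xi,0)<\beta<1/p$. Summing increments of $Q$ over unit intervals gives $Q(s+u)-Q(s)\le Ca(s)e^{\beta u}$ for large $s$ and all $u\ge0$. In particular, $E(X^p)<\infty$. Dominated convergence gives $m(s)/a(s)\to1/(1-\xi)$, and then (ii). ∎

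**Example 5.** Scale invariance alone would not suffice. Let $Q(s)=s+\sin(2\pi s)/(4\pi)$. The ratio of quantiles $q_s(2)/q_s(1)$ equals its exponential value $2$ at every level. But $q_s(1/2)/q_s(1)$ does not converge, so the distribution is in no domain of attraction. This periodic obstruction is familiar for percentile residual lives; see Joe (1985).

## 4. Comparing tails using all thresholds

In this section $I$ is a convex index of order $p$. Fix $s_0>0$ and $\alpha\le\beta<1/p$. We say that $G\in\mathcal F$ is *banded* if
$$\iota(\alpha)\le I_G(s)\le\iota(\beta)\qquad\text{for all }s\ge s_0 .$$
For the CV, the existence of such a band only means that the plot is bounded away from $0$ and $\infty$. The plot may oscillate indefinitely.

Subscripts and superscripts $F$ and $G$ indicate the distribution. Constants written $c$, $C$, $c_i$ or $C_i$ are positive and depend only on $I$, $p$, $\alpha$ and $\beta$.

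### 4.1 Two inequalities

Choose $\beta_1>\max(\beta,0)$ and $\gamma>0$ such that $\beta_2=\beta_1+2\gamma<1/p$. By Proposition 3, there is $K\ge1$ such that every profile $w_s^G$ of a banded distribution, with $s\ge s_0$, satisfies
$$K^{-1}e^{-Ku}\le w(u)\le Ke^{\beta_1u},\qquad u\ge0. \tag{6}$$
Let $\mathcal R$ be the compact set of profiles satisfying (6).

The next result is the only place where convexity is used. It shows that a gain at moderate levels outweighs a loss at remote levels, whatever the size of the perturbation.

**Proposition 6.** *There are constants $L$ and $c_0$ such that the function*
$$\psi(r)=1-e^{-r}-e^{2\gamma r}1_{(r>L)}$$
*has the following property. If $w\in\mathcal R$, $\tilde w\in\mathcal P_p$, $\theta>0$ and*
$$\int_0^u\tilde w\ \ge\ \int_0^uw\,(1+\theta\psi)\qquad\text{for all }u>0,$$
*then $I(\tilde w)\ge I(w)+c_0\theta$.*

**Proof.** The profile $w^-(r)=e^{-r}w(r)$ depends continuously on $w$, and $w^-\prec w$. By (I3) and compactness, there is $c_0$ such that $I(w)-I(w^-)\ge2c_0$ on $\mathcal R$.

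For large $L$, the function
$$y_L(r)=2K\exp\{r-(1-\beta_2)\max(r,L)\}$$
is a profile. Then $z=\max(w^-,y_L)$ belongs to $\mathcal K(2K,\beta_2)$. Moreover $z\ge w(1-\psi)$. Indeed, the right side equals $w^-$ for $r\le L$, and it is at most $2Ke^{\beta_2r}=y_L(r)$ for $r>L$.

As $L\to\infty$, $y_L\to0$ pointwise. By Proposition 1(b) and the compactness of $\mathcal R$, the difference $I(z)-I(w^-)$ tends to $0$ uniformly in $w\in\mathcal R$. Fix $L$ so that $I(z)\le I(w)-c_0$ for all $w\in\mathcal R$.

The hypothesis gives $w\preceq(\tilde w+\theta z)/(1+\theta)$. By (I1) and convexity,
$$(1+\theta)I(w)\le I(\tilde w)+\theta I(z)\le I(\tilde w)+\theta I(w)-c_0\theta .\qquad ∎$$

We now construct a barrier. Put $\eta=\frac12\min\{\gamma,(1+e^{\gamma L})^{-1}\}$. For $0<\lambda\le\gamma$, define
$$\chi(x)=1+e^{\lambda x}+e^{\gamma x}-\eta e^{2\gamma x},\qquad \tau(x)=\lambda e^{\lambda x}+\tfrac{\gamma}{2}e^{\gamma x}.$$
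For $x\le0$ and $r\ge0$,
$$1\le\chi(x)\le3,\qquad \chi(x+r)-\chi(x)\ge\tau(x)\psi(r). \tag{7}$$
To see the second inequality, use $e^{2\gamma x}\le e^{\gamma x}$, $e^{\lambda r}-1\ge\lambda\psi(r)$ and
$$(e^{\gamma r}-1)-\eta(e^{2\gamma r}-1)\ge\tfrac\gamma2\,\psi(r).$$
The left side of the last inequality is at least $\gamma r/2$ when $r\le L$, and at least $\gamma r-\frac\gamma2e^{2\gamma r}$ when $r>L$.

**Proposition 7.** *There is a constant $C_1\ge1$, independent of $\lambda$, with the following property. Let $G$ be banded, let $F\in\mathcal F$ satisfy $I_F\le\iota(\beta)$ on $[s_0,\infty)$, and put $\rho=m_F/m_G$. Let $b\ge s_0+1$, $\ell\ge0$ and $B>0$ satisfy*
$$\rho\ge\ell\ \text{ on }[b-1,b],\qquad \int_{b-1}^b(\rho-\ell)\ge C_1B, \tag{8}$$
$$\rho(b+x)\ge\ell-\tfrac\eta2Be^{2\gamma x}\qquad\text{for all }x\ge0. \tag{9}$$
*If $\rho(s)\le\ell+B$ for some $s\in[s_0,b-1]$, then there is $t\in[s,b]$ such that*
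$$I_F(t)-I_G(t)\ \ge\ \frac{c_0\lambda}{3}\,\frac{B}{\ell+B}\,e^{\lambda(t-b)} . \tag{10}$$

**Proof.** Put
$$f(t)=\ell+B\chi(t-b),\qquad H(t)=\int_s^t(\rho-f)\,m_G .$$
We first show that $H$ attains its minimum over $[s,\infty)$ in $[s,b]$.

By (9), $(f-\rho)(b+x)\le B(3e^{\gamma x}-\frac\eta2e^{2\gamma x})$ for $x\ge0$. Using (1), we obtain for all $t\ge b$
$$H(t)-H(b)\ge-C_2Bm_G(b),\qquad C_2=\int_0^\infty\big(3e^{\gamma x}-\tfrac\eta2e^{2\gamma x}\big)_+e^x\,dx<\infty .$$
On $[b-1,b]$, (1) and (6) give $e^{-1}m_G(b)\le m_G\le Ke^Km_G(b)$. Hence, by (7) and (8),
$$H(b)-H(b-1)\ge(e^{-1}C_1-3Ke^K)\,Bm_G(b).$$
Take $C_1=e(C_2+3Ke^K)$. Then $H\ge H(b-1)$ on $[b,\infty)$, so the continuous function $H$ has a global minimum at some $t\in[s,b]$.

At this point $\rho(t)\le f(t)$. If $t=s$, this holds because $f(s)\ge\ell+B$. If $t>s$, it holds because the integrand of $H$ is left-continuous, so that otherwise $H$ would be smaller just to the left of $t$.

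Thus $m_F(t)\le f(t)m_G(t)$. Using next $H(t+u)\ge H(t)$, and then (7), we get for every $u>0$
$$\int_0^uw_t^F\ \ge\ \frac{\int_0^um_F(t+r)\,dr}{f(t)\,m_G(t)}\ \ge\ \int_0^uw_t^G(r)\,\frac{f(t+r)}{f(t)}\,dr\ \ge\ \int_0^uw_t^G\,(1+\theta\psi),$$
where
$$\theta=\frac{B\,\tau(t-b)}{f(t)}\ge\frac{\lambda Be^{\lambda(t-b)}}{3(\ell+B)} .$$
By Proposition 3(a), $w_t^F\in\mathcal P_p$. Proposition 6 now gives (10). ∎

### 4.2 Polynomial and exponential bounds

**Theorem 8.** *Let $I$ be convex, let $G$ be banded, and let $F\in\mathcal F$ satisfy $I_F\le I_G$ on $[s_0,\infty)$. Then*
$$\frac{m_F(t)}{m_F(s)}\le C\,\frac{m_G(t)}{m_G(s)}\qquad\text{for all }t\ge s\ge s_0. \tag{11}$$
*Moreover, there is $A<\infty$, which may depend on $F$ and $G$, such that*
$$\bar F(Ax)\le\bar G(x)\qquad\text{for all large }x .$$

**Proof.** Let $\rho=m_F/m_G$ and $C_3=Ke^{K+1}$. By (1) and (6), $\rho(b)\le C_3\rho(s)$ whenever $s_0\le s\le b\le s+1$.

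For $b\ge s_0+1$, it follows that (8) and (9) hold with $\ell=0$ and $B=\rho(b)/(C_1C_3)$. Take $\lambda=\gamma$. The conclusion (10) is impossible, because $I_F\le I_G$. Hence $\rho(s)>B$ for every $s\in[s_0,b-1]$. This proves (11), with $C=C_1C_3$.

The function $Q+m$ is absolutely continuous with derivative $m$. Integrating (11) with $s=s_0$, we obtain a number $A_1$ such that
$$Q_F(t)\le A_1\big(1+Q_G(t)+m_G(t)\big),\qquad t\ge s_0 .$$
Choose $\delta>0$ with $K^{-1}e^{-\beta_1\delta}\ge2e^{-\delta}$. For $t\ge s_0+\delta$, (6) and the definition of $m_G$ give
$$2e^{-\delta}m_G(t)\le m_G(t-\delta)\le Q_G(t)-Q_G(t-\delta)+e^{-\delta}m_G(t).$$
Hence $m_G(t)\le e^\delta Q_G(t)$. Since $Q_G$ is non-decreasing and eventually positive, there is $A$ such that $Q_F(t)\le AQ_G(t)$ for all large $t$.

For large $x$, the event $Q_F(Z)>Ax$ can occur only when $Z$ is large, and it then implies $Q_G(Z)>x$. This is the last assertion. ∎

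**Corollary 9.** *Let $I$ be convex, $F\in\mathcal F$ and $0<\alpha\le\beta<1/p$. In each statement below, the hypothesis is assumed for all large $s$, and the conclusion holds for some $A<\infty$ and all large $x$.*

*(a) If $I_F(s)\le\iota(0)$, then $\bar F(x)\le e^{-x/A}$.*

*(b) If $I_F(s)\le\iota(\beta)$, then $\bar F(x)\le Ax^{-1/\beta}$.*

*(c) If $\iota(\alpha)\le I_F(s)\le\iota(\beta)$, then $A^{-1}x^{-1/\alpha}\le\bar F(x)\le Ax^{-1/\beta}$.*

**Proof.** For (a) and (b), apply Theorem 8 with $G$ exponential, or GPD with shape $\beta$. For the lower bound in (c), use $F$ as the banded distribution and compare it with the GPD with shape $\alpha$. ∎

The GPD shows that the exponents cannot be improved. Part (b) is a self-improvement of integrability, analogous to the lemma of Gehring (1973).

### 4.3 Recovering the distribution

**Theorem 10.** *Let $I$ be convex. There are $\lambda>0$ and $C$, depending only on $I$, $p$, $\alpha$ and $\beta$, such that for all banded $F$ and $G$ and all $s\ge s_0$,*
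$$d_p(w_s^F,w_s^G)\ \le\ C\,\sup_{t\ge s}\,e^{-\lambda(t-s)}\,|I_F(t)-I_G(t)| . \tag{12}$$

**Proof.** Put
$$c_1=\frac1{2C_1},\qquad \lambda=\tfrac14c_1\eta\gamma e^{-4\gamma}.$$
Note that $\lambda\le\min(\gamma,c_1/4)$. Fix $s$, and let $\Delta$ be the supremum in (12).

Let $\rho=m_F/m_G$ and $h=\log\rho$. For $j\ge1$, let $\omega_j$ be the oscillation (supremum minus infimum) of $h$ on $[s,s+j]$. By (6), $\omega_j\le Cj$. We claim that
$$\omega_i\le C\Delta e^{2\lambda i},\qquad i\ge1. \tag{13}$$

We may suppose that some $\omega_i$ is positive. Let $j$ maximize $e^{-2\lambda j}\omega_j$, and put $b=s+j+1$ and $\omega=\omega_{j+1}$. Then
$$0<\omega_j\le\omega,\qquad \omega_{j+i}\le e^{2\lambda i}\omega_j\quad(i\ge0). \tag{14}$$
Exchanging $F$ and $G$ changes the sign of $h$ and leaves $\Delta$ unchanged. We may therefore assume that $h\ge\inf_{[s,b]}h+\omega/2$ on a subset of $[b-1,b]$ of measure at least $1/2$. Put
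$$\ell=\inf_{[s,b]}\rho,\qquad B=c_1\ell\,(e^{\omega/2}-1).$$
Then (8) holds, and $\ell\omega\le2B/c_1$.

We check (9). For $x\ge0$, (14) shows that the oscillation of $h$ on $[s,b+x]$ is at most $e^{2\lambda(x+2)}\omega$. The supremum of $h$ on $[s,b]$ is $\log\ell+\omega$. Hence
$$h(b+x)\ge\log\ell-\omega\,(e^{2\lambda(x+2)}-1).$$
Using $e^{-y}\ge1-y$ and $e^{2\lambda y}-1\le(\lambda/\gamma)e^{2\gamma y}$ for $y\ge0$, we obtain
$$\rho(b+x)\ge\ell-\frac{2B}{c_1}\,\frac\lambda\gamma\,e^{2\gamma(x+2)}=\ell-\tfrac\eta2Be^{2\gamma x}.$$

Suppose that $\rho>\ell+B$ throughout $[s,b-1]$. By concavity of the logarithm, $\log(1+B/\ell)\ge c_1\omega/2$. By (14), this would give
$$\omega_j\le(1-c_1/2)\,\omega\le(1-c_1/2)\,e^{2\lambda}\omega_j<\omega_j ,$$
a contradiction.

So $\rho\le\ell+B$ at some point of $[s,b-1]$, and Proposition 7 applies. Since $B/(\ell+B)\ge c\min(\omega,1)$, (10) gives
$$\Delta\ge c\,e^{-\lambda(j+1)}\min(\omega,1).$$
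Also $\omega\le C(j+1)\min(\omega,1)$, because $\omega\le C(j+1)$. Therefore
$$e^{-2\lambda j}\omega_j\le C(j+1)e^{-\lambda j}\Delta\le C\Delta .$$
By the choice of $j$, this proves (13).

Finally, $\log(w_s^F(u)/w_s^G(u))=h(s+u)-h(s)$. From (6) and (13),
$$|w_s^F(u)-w_s^G(u)|\le Ke^{\beta_1u}\,|h(s+u)-h(s)|\le C\Delta e^{\beta_2u}.$$
By (2), the difference $|q_s^F(u)-q_s^G(u)|$ satisfies a bound of the same form. Since $p\beta_2<1$, (12) follows. ∎

**Corollary 11.** *Let $I$ be convex, and let $F$ and $G$ be banded.*

*(a) If $I_F=I_G$ on $[s_0,\infty)$, then the excesses of $F$ and $G$ at level $s_0$ have the same distribution up to scale.*

*(b) $I_F(s)-I_G(s)\to0$ if and only if $d_p(w_s^F,w_s^G)\to0$.*

*(c) If $|I_F-I_G|\le\varepsilon$ on $[s_0,\infty)$, for a non-increasing function $\varepsilon$, then $d_p(w_s^F,w_s^G)\le C\varepsilon(s)$ for all $s\ge s_0$.*

**Proof.** The "if" part of (b) holds because $I$ is uniformly continuous on $\mathcal R$. The rest follows from (12). ∎

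### 4.4 An example

Let $F\in\mathcal F$ be continuous, with an interval as its support, and consider
$$R(t)=\frac{\big(E[\sqrt{X-t}\mid X>t]\big)^2}{E[X-t\mid X>t]} .$$
The quantity $1-\sqrt R$ is the index of Example 2 with $\phi(x)=-\sqrt x$, so only a finite mean is required. For the exponential distribution $R=\pi/4$. For a Pareto distribution with $\xi=1/\nu$, $\nu>1$,
$$R=\frac\pi4\,(\nu-1)\,\frac{\Gamma(\nu-1/2)^2}{\Gamma(\nu)^2}.$$

By Theorem 4, $F$ is in the Gumbel domain if and only if $R(t)\to\pi/4$ at the upper endpoint. By Corollary 9, the tail has an exponential bound if $R(t)\ge\pi/4$ at all high thresholds. If instead
$$\frac{9\pi^2}{128}\le R(t)\le\frac{75\pi^2}{1024}$$
at all high thresholds, then $A^{-1}x^{-4}\le\bar F(x)\le Ax^{-3}$ for large $x$, whether or not $R$ converges.

### 4.5 Comparison with the coefficient of variation

Let $V(s)$ be the variance of the excess at level $s$. Then $V'=V-m^2$ almost everywhere, that is,
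$$(\log V)'=1-CV^{-2}.$$
For the CV, the distribution is thus recovered from the plot by integration, and no band is needed. Theorems 8 and 10 replace this identity for a general convex index.

The generality has a cost. The constants come from compactness and are not explicit. We do not know whether convexity or the band can be removed from Corollary 11(a). The logarithmic limit of the standardized moments, the Moran statistic, does not satisfy (I2) and is not covered.

## 5. Empirical plots

Let $I$ be an index of order $p$, not necessarily convex. Let $X_i=Q(Z_i)$, $1\le i\le n$, be an independent sample from a continuous distribution $F$ on $[0,\infty)$. No moment is assumed unless stated.

For $1\le k<n$, consider the excesses $X_{(n-i+1)}-X_{(n-k)}$, $1\le i\le k$, divided by their mean. Let $\hat w_{k,n}$ be the profile of their empirical distribution. The *empirical plot* is
$$k\mapsto\hat I_{k,n}=I(\hat w_{k,n}).$$
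For $\phi(x)=x^2$ it is the square of the CV-plot, indexed by the number of excesses.

**Proposition 12.** *Let $s$ be a continuity point of $Q$, and let $k=\lfloor ne^{-s}\rfloor$. With probability one, $\hat w_{k,n}\to w_s$ almost everywhere, where $w_s(u)$ means $e^u$ if $E(X)=\infty$. If $E(X^p)<\infty$, then $\hat I_{k,n}\to I_F(s)$ with probability one.*

**Proof.** Let $Q_n$ be the empirical version of $Q$, put $s_n=\log(n/k)$, and let
$$W_n(x)=\frac1n\sum_i(X_i-x)_+=\bar X_n-\frac1n\sum_i\min(X_i,x).$$
Then
$$\hat w_{k,n}(u)=e^u\,\frac{W_n(Q_n(s_n+u))}{W_n(Q_n(s_n))}.$$
Sample quantiles converge at the continuity points of $Q$. By the strong law, the average of $\min(X_i,x)$ converges locally uniformly in $x$, and $\bar X_n\to E(X)\le\infty$. This proves the first assertion.

If $E(X^p)<\infty$, the empirical distribution of the excesses converges weakly, together with its moments of orders $1$ and $p$. Hence $\hat w_{k,n}\to w_s$ in $d_p$, and (I2) applies. ∎

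The next result is a converse theorem in the sense of Mason (1982). The passage from the sample to the population uses a diagonal argument, as in Ghosh and Resnick (2011).

**Theorem 13.** *Let $F$ be continuous and $\xi<1/p$. Then $F\in D(\xi)$ if and only if $\hat I_{k_n,n}\to\iota(\xi)$ in probability for every sequence with $k_n\to\infty$ and $k_n/n\to0$.*

**Proof.** Let $F\in D(\xi)$. The last step in the proof of Theorem 4 gives $E(X^p)<\infty$, so $F\in\mathcal F$. Write $k=k_n$ and $\sigma=Z_{(n-k)}$, which tends to infinity in probability.

The $k$ excesses of the $Z_i$ over $\sigma$, in random order, form a standard exponential sample $Z_1',\dots,Z_k'$ independent of $\sigma$. The excesses of the $X_i$, divided by $m(\sigma)$, are the numbers $q_\sigma(Z_i')$. By Theorem 4,
$$E\Big[\frac1k\sum_i|q_\sigma(Z_i')-q_\xi(Z_i')|^p\,\Big|\,\sigma\Big]=d_p(w_\sigma,g_\xi)^p\to0$$
in probability. The empirical distribution of the $q_\xi(Z_i')$ converges in $d_p$ to the GPD with mean one. Hence $d_p(\hat w_{k,n},g_\xi)\to0$ in probability, and (I2) applies.

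Conversely, assume the convergence for every such sequence. For each $\varepsilon>0$ and all large $s$,
$$\Pr\{|\hat I_{\lfloor ne^{-s}\rfloor,n}-\iota(\xi)|>\varepsilon\}\quad\text{does not tend to }1\text{ as }n\to\infty. \tag{15}$$
Otherwise there would be increasing sequences $s_j\to\infty$ and $n_j\ge je^{s_j}$ along which this probability exceeds $1/2$. The sequence $k_n=\lfloor ne^{-s_j}\rfloor$, $n_j\le n<n_{j+1}$, would then contradict the hypothesis.

Take $\xi<\beta<\beta'<1/p$, and let $z$ be the profile (3), so that $I(z)>\iota(\beta)$. At a continuity point $s$ of $Q$, with $k=\lfloor ne^{-s}\rfloor$, Propositions 1 and 12 give
$$\hat I_{k,n}\ge I(\min(\hat w_{k,n},z))\to I(\min(w_s,z))$$
with probability one. By (15), $I(\min(w_s,z))\le\iota(\beta)$ at all large continuity points.

This excludes $E(X)=\infty$, for in that case $\min(w_s,z)=z$. By left continuity of $m$, the inequality extends to all large $s$. So $w_s\ge z$ is impossible, and the proof of Proposition 3(a) places $w_s$ in a fixed set $\mathcal K(K,\beta')$ for all large $s$.

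In particular, $E(X^p)<\infty$, and $I_F$ is left-continuous by dominated convergence. Proposition 12 and (15) now give $I_F(s)\to\iota(\xi)$. Theorem 4 completes the proof. ∎

We finally return to the problem of testing exponentiality when the beginning of the tail is unknown. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process. Let $J_k$ be the index of the numbers $\log(\Gamma_{k+1}/\Gamma_i)$, $1\le i\le k$, divided by their mean.

Since $\Gamma_i/i\to1$, the empirical distribution of these numbers is at distance $o(1)$ in $d_p$ from that of the numbers $\log((k+1)/i)$. Hence $J_k\to\iota(0)$ with probability one. By Egorov's theorem, for each $\varepsilon\in(0,1)$ there are numbers $b_k\to0$ such that
$$\Pr\{|J_k-\iota(0)|\le b_k\text{ for all }k\}\ge1-\varepsilon .$$
These simultaneous limits depend on neither $n$ nor $F$.

Let $\hat k$ be the first $k$ with $|\hat I_{k,n}-\iota(0)|>b_k$, and put $\hat k=n$ if there is none. Let
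$$s_F=\inf\{s>0:Y_s\text{ is exponential}\},$$
with $\inf\emptyset=\infty$. Let $N$ be the number of observations in the exponential part of the tail, that is, with $Z_i>s_F$.

**Corollary 14.** *Let $F$ be continuous with $E(X^p)<\infty$. Then*
$$\Pr\{\hat k\ge N\}\ge1-\varepsilon\quad\text{for every }n,\qquad \limsup_{n\to\infty}\hat k/n\le e^{-s_F}\quad\text{with probability one}.$$
*In particular, the test that rejects exponentiality when $\hat k<n$ has level at most $\varepsilon$. It is consistent against every such $F$ that is not a shifted exponential distribution.*

**Proof.** The function $Q$ is affine on $(s_F,\infty)$. Given $N$, the $N$ largest observations are therefore an affine image of an exponential sample, whose order statistics can be represented as $\log(\Gamma_{N+1}/\Gamma_i)$. So $(\hat I_{k,n})_{k<N}$ is distributed as $(J_k)_{k<N}$. This proves the first assertion.

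Let $0<s<s'<s_F$. By Theorem 4, $I_F$ is not identically $\iota(0)$ on $[s',\infty)$. Since $I_F$ is left-continuous, there is a continuity point $t>s$ of $Q$ with $I_F(t)\ne\iota(0)$. By Proposition 12 and $b_k\to0$, with probability one $\hat k\le ne^{-t}\le ne^{-s}$ for all large $n$. Letting $s\uparrow s_F$ proves the second assertion, which is trivial if $s_F=0$.

Finally, $s_F=0$ exactly when $F$ is a shifted exponential distribution. ∎

Since $N/n\to e^{-s_F}$, the first exit from the limits also locates the beginning of an exponential tail, with asymptotic probability at least $1-\varepsilon$.
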